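# Exact Diffuse Perturbations in State-Constrained Parabolic Control, and the Obstruction Created by a Single Sensor.

Claude

*Autonomous unpublished manuscript*

**Abstract**

Raymond and Zidani derive Pontryagin's principle from diffuse perturbations, which reproduce a convex combination of two controls up to a small remainder in the state. For linear autonomous parabolic equations with Neumann control, we study when this remainder can be made zero on the compact set that carries the state constraint. It can if the time projection of that set has measure zero. For the heat equation in a smooth planar domain other than a disc, and for constraint sets away from the lateral boundary, this condition is also necessary: one sensor, moving arbitrarily, is an obstruction. The disc is a true exception. In any dimension, almost every fixed sensor is an obstruction when the spectrum is simple. For these linear equations with coercive control costs, exactness decides whether all feasible problems have solutions, and whether all solutions obey a qualified Pontryagin principle in asymptotic form.

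**Keywords.** Boundary control, state constraints, diffuse perturbations, Lyapunov's convexity theorem, Pontryagin's principle, point sensors.

## 1 Introduction.

We study the system

$$\frac{\partial y}{\partial t}+Ay=0\ \text{ in } Q,\qquad \frac{\partial y}{\partial n_A}=v\ \text{ on }\Sigma,\qquad y(0)=0\ \text{ in }\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^N$ has boundary $\Gamma$, $Q=\Omega\times]0,T[$, $\Sigma=\Gamma\times]0,T[$, and $A$ is a symmetric elliptic operator. Its solution is denoted by $y_v$. Given a compact set $\overline D\subset\overline Q$ and a closed convex set $\mathcal C\subset C(\overline D)$, the control problem is

$$(P)\qquad \inf\Big\{J(v)=\int_\Sigma G(s,t,v)\,ds\,dt\ \Big|\ v\in V_{ad},\ y_v|_{\overline D}\in\mathcal C\Big\}.$$

The controls may be unbounded, and neither $V_{ad}$ nor $G$ need be convex.

Raymond and Zidani [17] prove Pontryagin's principle for a semilinear class that includes $(P)$ when $\mathcal C$ has an interior point. They assume that a solution exists, and they obtain the qualified form under a stability condition from [2]. Their main tool, which they trace to Li and Yao (see also [4]), is a diffuse perturbation. This is a control $v_\rho$ equal to $v_2$ on a set $E_\rho$ of relative measure $\rho$, and to $v_1$ elsewhere. For equation (1), Theorem 4.1 of [17] gives

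$$y_{v_\rho}=(1-\rho)y_{v_1}+\rho y_{v_2}+r_\rho,\qquad \|r_\rho\|_{C(\overline Q)}=o(\rho). \tag{2}$$

In this linear case their proof makes $r_\rho$ arbitrarily small. The remainder cannot vanish on all of $\overline Q$ unless $v_1=v_2$, but only its values on $\overline D$ enter the problem. We therefore ask for which sets $\overline D$ one can have $r_\rho=0$ on $\overline D$. We call these sets exact.

This is a question about Lyapunov's theorem in infinite dimension. Kingman and Robertson [8] and Knowles [9] reduced such questions to the noninjectivity of an integral operator on every set of positive measure. Here, exactness fails precisely when there is a set $E\subset\Sigma$ of positive measure such that the temperature on $\overline D$ determines every bounded flux carried by $E$.

A sensor records a function of one variable, while a flux depends on $N\ge2$ variables. One might therefore expect the trajectory of a sensor to be exact. Our main result shows the opposite for the heat equation in the plane. In every smooth domain other than a disc, such a set $E$ exists for every interior sensor that is active during a set of times of positive measure. No regularity of its motion is needed. With a positive result for null sets of times, this determines all exact sets away from the lateral boundary in these domains. In any dimension we obtain the same obstruction for fixed sensors under a spectral condition.

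The consequences for the linear problems $(P)$, with coercive $G$, are as follows. If $\overline D$ is exact, the existence assumption of [17] can be dropped, as in Neustadt's finite-dimensional theorem [14]. Optimality is then equivalent to an asymptotic qualified principle, with no stability or interior point assumption. If $\overline D$ is not exact, both statements have counterexamples within the hypotheses of [17].

Several earlier works are close to ours. The positive result rests on null controllability from measurable sets, whose connection with bang-bang properties is classical [13], [16]. For boundary sets and the Dirichlet condition, it was proved in [1] near analytic parts of the boundary, and in [5] for $W^{2,\infty}$ boundaries. We include the Neumann version, using [3] and [11], and claim no novelty for that method.

Our spectral condition on fixed sensors is the one used by Sakawa [20] to determine an initial state. Rundell and Zhang [19] determine sources with a piecewise constant time factor from two sensors. Our unknown, by contrast, is an arbitrary bounded function of space and time on $E$. Short-time asymptotics were used to characterize balls in [12], and sequential forms of Pontryagin's principle are studied in [21]. To our knowledge, the uniqueness results for sensors and the resulting classification are new.

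Section 2 contains the statements. Section 3 collects facts on the state and adjoint equations. Exact perturbations are constructed in Section 4 and the obstructions in Section 5. Section 6 treats $(P)$.

## 2 Assumptions and Main results.

The set $\Omega\subset\mathbb R^N$, $N\ge2$, is bounded, open, connected and of class $C^{2,\beta}$. The operator $Ay=-\sum D_i(a_{ij}(x)D_jy)$ is uniformly elliptic, with $a_{ij}=a_{ji}\in C^{1,\beta}(\overline\Omega)$. We fix $\sigma>N+1$.

Lebesgue and surface measures are written $|\cdot|$, and $\pi(x,t)=t$ is the time projection. Functions in $L^\infty(E)$ are extended by zero outside $E$. The set $\overline D\subset\overline Q$ is nonempty and compact.

### 2.1 Assumptions.

**(A1)** - $V_{ad}=\{v\in L^\sigma(\Sigma)\mid v(s,t)\in K_V(s,t)\text{ a.e.}\}$, where $K_V$ is a measurable multimapping whose values are nonempty closed subsets of $\mathbb R$.

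**(A2)** - $G$ is a Carathéodory function, and for some $m_0,m_1>0$ and $M\in L^1(\Sigma)$,
$$m_0|v|^\sigma-M(s,t)\le G(s,t,v)\le M(s,t)+m_1|v|^\sigma .$$

**(A3)** - $\mathcal C\subset C(\overline D)$ is closed and convex, and $(P)$ has a feasible control.

If $\mathcal C$ has an interior point, these assumptions imply (A1)–(A7) of [17].

### 2.2 Exactness and stability.

**Definition 2.1** *The set $\overline D$ is exact if, for all $v_1,v_2\in L^\sigma(\Sigma)$, $\rho\in]0,1[$, $m\ge1$ and $\varphi\in L^1(\Sigma;\mathbb R^m)$, there is a measurable set $E_\rho\subset\Sigma$ such that $\int_{E_\rho}\varphi=\rho\int_\Sigma\varphi$ and the remainder $r_\rho$ in (2) vanishes on $\overline D$.*

The choice $\varphi=(1,G(\cdot,v_2)-G(\cdot,v_1))$ gives the two integral relations required in [17, Theorem 4.1].

**Definition 2.2** *A measurable set $E\subset\Sigma$ with $|E|>0$ is a set of uniqueness for $\overline D$ if the only $h\in L^\infty(E)$ with $y_h=0$ on $\overline D$ is $h=0$.*

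Every subset of positive measure of a set of uniqueness is again one.

For $\gamma\ge0$, let $(P_\gamma)$ be the problem with the constraint $\operatorname{dist}(y_v|_{\overline D},\mathcal C)\le\gamma$. We call $(P)$ *weakly stable* if $\inf(P_\gamma)\to\inf(P)$ as $\gamma\downarrow0$, and *strongly stable* if the difference is $O(\gamma)$.

For $\mu\in\mathcal M(\overline D)$, let $p_\mu\in L^{\sigma'}(\Sigma)$ be the trace of the adjoint state. It is characterized by $\int_\Sigma p_\mu v=\langle\mu,y_v\rangle$ for all $v\in L^\sigma(\Sigma)$. The Hamiltonian is $H(s,t,v,p)=G(s,t,v)+pv$. For a feasible control $\bar v$, put

$$\Lambda(\bar v,\mu)=\int_\Sigma\Big(H(s,t,\bar v,p_\mu)-\min_{v\in K_V(s,t)}H(s,t,v,p_\mu)\Big)ds\,dt+\sup_{z\in\mathcal C}\langle\mu,z-y_{\bar v}\rangle .$$

Both terms are nonnegative. The qualified principle of [17] says that $\Lambda(\bar v,\mu)=0$ for some $\mu$. We say that $\bar v$ satisfies the *asymptotic qualified principle* if $\inf_\mu\Lambda(\bar v,\mu)=0$.

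### 2.3 Statement of the main results.

**Theorem 2.1**

*(i) If $|\pi(\overline D)|=0$, then $\overline D$ is exact.*

*(ii) Let $N=2$ and $A=-\Delta$. Suppose that $\Gamma$ is of class $C^\infty$ and that $\Omega$ is not a disc. If $|\pi(\overline D\cap Q)|>0$, then $\overline D$ has a set of uniqueness $\Gamma_0\times F_0$, with $\Gamma_0$ an arc, and is not exact. In particular, a compact set $\overline D\subset\Omega\times[0,T]$ is exact if and only if $|\pi(\overline D)|=0$.*

*(iii) Let $N\ge2$. Suppose that $\overline D\supset\omega\times F$, where $|F|>0$ and no Neumann eigenfunction of $A$ vanishes identically on $\omega\subset\overline\Omega$. Then $\overline D$ has a set of uniqueness $\Gamma\times F_0$, and is not exact.*

If all eigenvalues are simple, then $\omega$ in (iii) may be any single point outside the union of the nodal sets, which is a null set. For the Neumann Laplacian, simplicity holds for generic domains [7, Chapter 6].

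**Theorem 2.2**

*(i) Let $\overline D$ be exact. Under (A1)–(A3), problem $(P)$ has a solution and is weakly stable. A feasible control is optimal if and only if it satisfies the asymptotic qualified principle.*

*(ii) Suppose that $\overline D$ is not exact. Then there are two problems satisfying (A1)–(A3), with $\operatorname{int}\mathcal C\ne\emptyset$, that have the following properties.*

- *The first has $K_V\equiv\{-1,1\}$ and a constraint $y\le\psi$ on $\overline D$. It is strongly stable and has no solution.*
- *The second has a unique solution, which violates the asymptotic qualified principle. It is not weakly stable.*

The next example shows that the disc must be excluded in Theorem 2.1(ii), and that some condition on $\omega$ is needed in (iii).

**Example 2.1.** Let $A=-\Delta$, and let $\Omega$ be invariant under the rotations about an affine subspace $X$ of codimension two. Then every $\overline D\subset X\times[0,T]$ is exact. For $N=2$, this covers a sensor at the centre of a disc that is active at all times.

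Indeed, let $|E|>0$, let $\vartheta\in[0,2\pi[$ be the angle about $X$, and let $f^\sharp$ be the mean of $f$ over the rotations. Define
$$h=\vartheta-(\vartheta\chi_E)^\sharp/(\chi_E)^\sharp\ \text{ on }E,\qquad h=0\ \text{ elsewhere}.$$
This function is bounded and nonzero almost everywhere on $E$, and $h^\sharp=0$. By symmetry, $y_h=y_{h^\sharp}=0$ on $\overline D$. Hence there is no set of uniqueness, and Lemma 4.1 below gives exactness.

Theorem 2.1 does not classify all sets $\overline D$ when $N\ge3$, when $\Omega$ is a disc, or when $\overline D$ meets the lateral boundary. The positive statements are proved only for the linear equation (1).

## 3 State equation and Adjoint equation.

### 3.1 Representation of the state.

The map $v\mapsto y_v$ is compact from $L^\sigma(\Sigma)$ into $C(\overline Q)$ [17, proof of Theorem 4.1]. Let $L$ be the Neumann realization of $A$, with orthonormal eigenfunctions $e_j$ and eigenvalues $\lambda_j$. The heat kernel $K(x,x',t)=\sum e^{-\lambda_jt}e_j(x)e_j(x')$ is positive, and

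$$y_h(x,t)=\int_0^t\!\!\int_\Gamma K(x,s,t-\tau)h(s,\tau)\,ds\,d\tau. \tag{3}$$

For $\operatorname{Re}t>0$, the operator $e^{-tL}$ is holomorphic in $t$ and uniformly bounded on $H^1(\Omega)$. Its norm from $L^2(\Omega)$ into $C(\overline\Omega)$ is at most $C\min(1,\operatorname{Re}t)^{-N/4}$.

Suppose that $h=0$ for $t>a$. Then $y_h(x,\cdot)$ is analytic for $t>a$, for every $x\in\overline\Omega$. If $A=-\Delta$, then $y_h$ is jointly analytic on $\Omega\times]a,T[$. This follows from Poisson's formula, because $\cosh(z\sqrt L)y_h(t)$ is harmonic in $(x,z)$ and holomorphic in $t$.

### 3.2 Observation from a measurable subset of $\Sigma$.

We reverse time in the adjoint equation and write $u(t)=e^{-tL}u_0$.

**Theorem 3.1** *Let $E\subset\Gamma\times]0,T'[$ with $|E|>0$. There is a constant $C$ such that $\|u(T')\|_{2,\Omega}\le C\int_E|u|$ for all $u_0\in L^2(\Omega)$.*

We use the following case of [11, Theorem 5.1]. Let $U$ solve a symmetric, uniformly elliptic equation $\operatorname{div}(a\nabla U)=0$ with Lipschitz coefficients in a bounded domain $O\subset\mathbb R^n$. Let $O'\subset O$ be compact, and let $Z\subset O'$ lie in a hyperplane and have $(n-1)$-dimensional measure at least $\varepsilon$. Then

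$$\sup_{O'}|\nabla U|\le C\big(\sup_Z|\nabla U|\big)^\theta\big(\sup_O|\nabla U|\big)^{1-\theta}, \tag{4}$$

where $C$ and $\theta\in]0,1[$ depend only on $a,O,O',\varepsilon$.

**Lemma 3.1** *For each $\varepsilon>0$ there are $C,\theta>0$ with the following property. Suppose that $U_{zz}=AU$ and $|U|\le1$ in $\Omega\times]-3,3[$, with $\partial U/\partial n_A=0$ on $\Gamma\times]-3,3[$. If $|U|\le\delta$ on a subset of $\Gamma\times]-1,1[$ of measure at least $\varepsilon$, then $|U(\cdot,0)|\le C\delta^\theta$ on $\Omega$.*

**Proof.** We may assume that $\delta$ is small. Schauder estimates bound $U$ in $C^2(\overline\Omega\times[-2,2])$.

In a chart of $\Gamma\times]-1,1[$, let $g$ be the restriction of $U$ to a coordinate line, so that $|g''|\le C$. Cut the line into intervals of length $\delta^{1/3}/(2C)$. If $|g'|>\delta^{1/3}$ somewhere in one of them, then $|g'|\ge\delta^{1/3}/2$ throughout it. The set $\{|g|\le\delta\}$ then meets that interval in measure at most $4\delta^{2/3}$. Hence $\{|g|\le\delta,\ |g'|>\delta^{1/3}\}$ has measure $O(\delta^{1/3})$.

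By Fubini's theorem and the boundary condition, $|\nabla U|\le C\delta^{1/3}$ on a boundary set whose measure is bounded below in terms of $\varepsilon$. In suitable $W^{2,\infty}$ charts, the even reflection of $U$ solves a divergence form equation with Lipschitz coefficients [3, Section 3]. Applying (4) along finite chains of overlapping charts gives $|\nabla U|\le C\delta^\theta$ on $\overline\Omega\times[-1,1]$. Since $|U|\le\delta$ at one point, the result follows. □

**Lemma 3.2** *For each $\varepsilon>0$ there are $C>0$ and $\theta\in]0,1[$ such that, if $0<\ell\le1$, $E\subset\Gamma\times]0,\ell[$ and $|E|\ge\varepsilon\ell$, then*
$$\|u(\ell)\|_{2,\Omega}\le e^{C/\ell}\Big(\int_E|u|\Big)^\theta\|u_0\|_{2,\Omega}^{1-\theta}.$$

**Proof.** Let $\|u_0\|_{2,\Omega}=1$ and $m=\int_E|u|$. Discard the part of $E$ where $t<\varepsilon\ell/(2|\Gamma|)$. Fubini's theorem and Chebyshev's inequality give $c=c(\varepsilon)\in]0,1/2]$ and a set $\Gamma_1\subset\Gamma$ with $|\Gamma_1|\ge c$ such that, for each $s\in\Gamma_1$,
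$$|u(s,\cdot)|\le Cm/\ell\quad\text{on a subset of $[c\ell,\ell]$ of measure at least $c\ell$.}$$

On $\operatorname{Re}t>c\ell/2$, the function $u(s,\cdot)$ is holomorphic and bounded by $C\ell^{-N/4}$. The two-constants theorem, applied in the variable $t/\ell$, gives
$$|u(s,t)|\le C\ell^{-C}m^{\theta_1}\qquad\text{for } s\in\Gamma_1,\ |t-\ell|\le\ell/2,$$
with $\theta_1=\theta_1(\varepsilon)\in]0,1[$. Now set
$$U(\cdot,z)=\cosh(z\sqrt L)u(\ell)=\sum_{n\ge0}(-\partial_t)^nu(\cdot,\ell)\frac{z^{2n}}{(2n)!}.$$
Cauchy's estimates and the inequality $n!/(2n)!\le1/n!$ yield
$$|U(x,z)|\le e^{2z^2/\ell}\sup_{|t-\ell|\le\ell/2}|u(x,t)|.$$
Thus $|U|\le e^{C/\ell}$ on $\Omega\times]-3,3[$, and $|U|\le e^{C/\ell}m^{\theta_1}$ on $\Gamma_1\times]-1,1[$. We conclude by applying Lemma 3.1 to $e^{-C/\ell}U$. □

**Proof of Theorem 3.1.** We use the telescoping argument of [16] and [1]. Choose a Lebesgue point $t_*\in]0,T'[$ of $t\mapsto|\{s\mid(s,t)\in E\}|$ at which this function has a value $2\varepsilon>0$. Take $C,\theta$ from Lemma 3.2. Then choose $r\in]1-\theta,1[$ and $B$ with $B(1-(1-\theta)/r)\ge C$.

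Put $\tau_k=t_*+r^k\delta$, $\ell_k=\tau_k-\tau_{k+1}$ and $E_k=E\cap\{\tau_{k+1}<t<\tau_k\}$. If $\delta$ is small, then $|E_k|\ge\varepsilon\ell_k$ for every $k\ge0$. By Lemma 3.2, the numbers $b_k=e^{-B/\ell_k}\|u(\tau_k)\|_{2,\Omega}$ satisfy
$$b_k\le\Big(\int_{E_k}|u|\Big)^\theta b_{k+1}^{1-\theta}\le\int_{E_k}|u|+b_{k+1}.$$
Since $b_k\to0$, we obtain $b_0\le\int_E|u|$. Finally, $\|u(T')\|_{2,\Omega}\le\|u(\tau_0)\|_{2,\Omega}$. □

## 4 Existence of exact diffuse perturbations.

The first lemma is the criterion of [8] and [9] in our setting. We prove it by Lindenstrauss's extreme point argument [10].

**Lemma 4.1** *The set $\overline D$ is exact if and only if it has no set of uniqueness. In that case, for all $k\in L^\sigma(\Sigma)$, $\varphi\in L^1(\Sigma;\mathbb R^m)$ and measurable $\theta:\Sigma\to[0,1]$, there is a measurable set $B\subset\Sigma$ with*

$$y_{(\chi_B-\theta)k}=0\ \text{ on }\overline D,\qquad\int_\Sigma(\chi_B-\theta)\varphi=0. \tag{5}$$

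**Proof.** If $E$ is a set of uniqueness, take $v_1=0$ and $v_2=\chi_E$. For any $E_\rho$ we have $r_\rho=y_h$ with $h=(\chi_{E_\rho}-\rho)\chi_E\ne0$. Hence $r_\rho$ does not vanish identically on $\overline D$.

Suppose now that there is no set of uniqueness. The functions $\theta':\Sigma\to[0,1]$ that satisfy (5) in place of $\chi_B$ form a nonempty, convex, weak-star compact set. Let $\theta'$ be an extreme point.

Assume that $\varepsilon\le\theta'\le1-\varepsilon$ on a set $Z$ of positive measure. After shrinking $Z$, either $k=0$ on $Z$, or $|k|$ is bounded away from zero there. Split $Z$ into $m+1$ sets of positive measure. Each carries a bounded function $h_i\ne0$ with $y_{h_ik}=0$ on $\overline D$. Some nontrivial combination $h$ of the $h_i$ satisfies $\int h\varphi=0$. For small $\delta$, the functions $\theta'\pm\delta h$ contradict extremality.

Thus $\theta'=\chi_B$ for some $B$. Exactness is the case $\theta=\rho$, $k=v_2-v_1$. □

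**Lemma 4.2** *If $E\subset\Gamma\times]t_1,t_2[$ and $|E|>0$, there is a nonzero $h\in L^\infty(E)$ such that $y_h(t)=0$ for all $t\notin]t_1,t_2[$.*

**Proof.** Choose $a$ so that $E'=E\cap\{t<a\}$ and $E''=E\cap\{t>a\}$ both have positive measure. For $u_0\in L^2(\Omega)$, let $p(t)=e^{-(t_2-t)L}u_0$. By (3) and Theorem 3.1,
$$\Big|\int_{E'}p\Big|=\Big|\int_\Omega y_{\chi_{E'}}(a)\,p(a)\Big|\le C\int_{E''}|p|.$$
The Hahn–Banach theorem gives $h''\in L^\infty(E'')$ with $\int_{E''}h''p=-\int_{E'}p$ for all $u_0$. Then $h=\chi_{E'}+h''$ is nonzero and $y_h(t_2)=0$. □

**Proof of Theorem 2.1(i).** Let $|E|>0$. Since $\pi(\overline D)$ is closed and null, some component $]t_1,t_2[$ of $]0,T[\setminus\pi(\overline D)$ satisfies $|E\cap(\Gamma\times]t_1,t_2[)|>0$. By Lemma 4.2, $E$ is not a set of uniqueness. Lemma 4.1 now applies. □

## 5 Construction of sets of uniqueness.

### 5.1 Separation of times.

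Let $I\subset]0,T[$ be an open interval, and let $F\subset I$ have positive measure. Consider a map $x:F\to\overline\Omega$ and a continuous map $\xi:I\to\overline\Omega$. We say that $x$ *determines* $\xi$ if the following holds for all $a\in I$ and all $h\in L^\infty(\Gamma\times]0,a[)$:

> if $y_h(x(t),t)=0$ on a subset of $F\cap]a,T[$ of positive measure, then $y_h(\xi(t),t)=0$ for all $t\in I$ with $t>a$.

The next lemma switches the flux off on a dense family of intervals. The contribution of almost every instant must then vanish separately.

**Lemma 5.1** *There is a compact set $F'\subset F$ of positive measure, depending only on $F$ and $I$, with the following property. Suppose that $x$ determines $\xi$, that $h\in L^\infty(\Gamma\times F')$, and that $y_h(x(t),t)=0$ on $F$. Then, for almost every $\tau\in F'$,*

$$\int_\Gamma K(\xi(t),s,t-\tau)h(s,\tau)\,ds=0\qquad\text{for all }t\in I,\ t>\tau. \tag{6}$$

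**Proof.** Let $(a_n)$ be dense in the support, relative to $I$, of the measure $\chi_F\,dt$. Choose open intervals $I_n\subset I$ with $a_n\in I_n$ and $\sum|I_n|<|F|$. Let $F'$ be a compact subset of positive measure of $F\setminus\bigcup I_n$ contained in that support.

Put $h^a=h\chi_{\{t<a\}}$. For $a\in I_n$ we have $h^a=h^{a_n}$, and $y_{h^a}=y_h$ at all times in $I_n$. If moreover $a<a_n$, then $F\cap I_n\cap]a,T[$ has positive measure. Since $x$ determines $\xi$,
$$y_{h^{a_n}}(\xi(t),t)=0\qquad\text{for } t\in I,\ t>a_n.$$

Fix $t\in I$. The function
$$a\longmapsto\int_0^a\!\!\int_\Gamma K(\xi(t),s,t-\tau)h(s,\tau)\,ds\,d\tau$$
is locally absolutely continuous on $]0,t[$ and vanishes at every $a_n<t$. It therefore vanishes on $F'\cap]0,t[$, and so does its derivative almost everywhere on that set. This gives the equality in (6) for almost every $\tau\in F'$ and all rational $t\in I$ with $t>\tau$. The other values of $t$ follow by continuity. □

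### 5.2 Proof of Theorem 2.1(iii) (fixed sensors).

Take $I=]0,T[$ and replace $F$ by $F\cap I$. By analyticity in time, each constant map $x\equiv x_0$ determines itself. Let $h\in L^\infty(\Gamma\times F')$ satisfy $y_h=0$ on $\overline D$. Apply Lemma 5.1 to every $x_0$ in a countable dense subset of $\omega$. For almost every $\tau$ and all these points $x_0$, we obtain
$$\sum_\lambda e^{-\lambda t}f_\lambda(x_0)=0,\qquad f_\lambda=\sum_{\lambda_j=\lambda}\Big(\int_\Gamma h(s,\tau)e_j(s)\,ds\Big)e_j .$$
This holds for small $t>0$, hence for all $t>0$. By uniqueness of Dirichlet series, every $f_\lambda$ vanishes on $\omega$, and so $f_\lambda=0$.

The span of the $e_j$ is dense in $H^1(\Omega)$, so their traces span a dense subspace of $L^2(\Gamma)$. Therefore $h(\cdot,\tau)=0$. Thus $\Gamma\times F'$ is a set of uniqueness, and Lemma 4.1 shows that $\overline D$ is not exact. □

### 5.3 Proof of Theorem 2.1(ii) (moving sensors).

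We need two lemmas. The first replaces an arbitrary motion by an analytic one. The second recovers an instantaneous flux on an arc from the temperature along an analytic curve.

**Lemma 5.2** *Let $A=-\Delta$ and $|\pi(\overline D\cap Q)|>0$. There are $I$ and $F$ as in Section 5.1, a map $x:F\to\Omega$ with $(x(t),t)\in\overline D$, and a real analytic curve $\xi:I\to\Omega$, such that $x$ determines $\xi$.*

**Lemma 5.3** *Let $N=2$, $A=-\Delta$, and let $\Gamma$ be of class $C^\infty$. Let $\xi$ be a real analytic curve defined near $t=0$, with $\xi(0)\in\Omega$. Suppose that $\Omega$ is not a disc centred at $\xi(0)$. Then there is a nonempty open arc $\Gamma_0$ such that the only $h\in L^\infty(\Gamma_0)$ satisfying*

$$\int_\Gamma K(\xi(t),s,t)h(s)\,ds=0\qquad\text{for all small }t>0 \tag{7}$$

*is $h=0$.*

**Proof of Lemma 5.2.** Choose a compact set $D'\subset\overline D\cap Q$ with $|\pi(D')|>0$, and a Borel map $x$ on $\pi(D')$ with $(x(t),t)\in D'$. Let $m$ be the image of Lebesgue measure under $t\mapsto(x(t),t)$.

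Among the embedded real analytic submanifolds of $Q$ of positive $m$-measure, choose a connected one, $Y$, of least dimension $d$. The set $Q$ itself is a candidate. Since $m$ has no atoms, $d\ge1$.

Let $f$ be analytic and not identically zero on a connected open subset of $Y$. In a chart, each zero of $f$ belongs to one of the sets $\{\partial^\alpha f=0,\ \nabla\partial^\alpha f\ne0\}$. These are analytic submanifolds of dimension $d-1$. By the minimality of $d$, the zero set of $f$ is $m$-null.

Each time slice is $m$-null, so $t$ is not constant on $Y$. Its critical set on $Y$ is therefore $m$-null. We may thus replace $Y$ by a chart domain of positive measure that is analytically diffeomorphic to $B\times I$. Here $B$ is a ball centred at $0$ in $\mathbb R^{d-1}$, and the last coordinate is $t$.

Let $F=\{t\in\pi(D')\mid(x(t),t)\in Y\}$, and let $(\xi(t),t)$ be the point of $Y$ with coordinates $(0,t)$. If $h=0$ for $t>a$, then $y_h$ is analytic on the connected set $Y\cap\{t>a\}$. If it vanishes there on a set of positive $m$-measure, it vanishes there identically. Hence $x$ determines $\xi$. □

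**Proof of Lemma 5.3.** Assume $\xi(0)=0$, and set
$$R=\operatorname{dist}(0,\Gamma),\qquad S=\{s\in\Gamma\mid|s|=R\},\qquad r_0=R^2/4 .$$
We will read (7) as a Laplace transform in the variable $k=1/t$. Inverting it will give an integral equation of the second kind for $h$.

*Step 1. The reflected kernel.* For small $\eta\in\mathbb R^2$, put
$$\Phi_0(x,\eta)=\tfrac14(x-\eta)\cdot(x-\eta),\qquad K_0=(4\pi t)^{-1}e^{-\Phi_0/t}.$$
Near $S$, the rays from $\eta$ meet $\Gamma$ transversally. Their reflections therefore foliate a fixed neighbourhood $O$ of $S$ in $\overline\Omega$, smoothly in $\eta$.

At distance $\ell$ along the ray reflected at $s$, set $\Phi=(|s-\eta|+\ell)^2/4$. Then
$$|\nabla\Phi|^2=\Phi\ \text{ in }O,\qquad\Phi=\Phi_0,\quad\partial_n\Phi=-\partial_n\Phi_0\ne0\ \text{ on }O\cap\Gamma .$$
With $a_{-1}=0$, solve along the reflected rays the linear equations
$$2\nabla\Phi\cdot\nabla a_j+(\Delta\Phi+j-1)a_j=\Delta a_{j-1},\qquad0\le j\le4.$$
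The initial values on $\Gamma$ are $a_0=1$ and $a_j\partial_n\Phi_0=-\partial_na_{j-1}$ for $j\ge1$. The function $w=(4\pi t)^{-1}e^{-\Phi/t}\sum_{j=0}^4t^ja_j$ then satisfies
$$(\partial_t-\Delta)w=-\frac{t^3}{4\pi}e^{-\Phi/t}\Delta a_4\ \text{ in }O,\qquad\partial_n(K_0+w)=\frac{t^3}{4\pi}e^{-\Phi_0/t}\partial_na_4\ \text{ on }O\cap\Gamma .$$

To allow complex $\eta$, we now replace $\Phi$ and the $a_j$ by their Taylor polynomials of degree five in $\eta$, keeping the same notation. The equality $\Phi=\Phi_0$ on $\Gamma$ remains exact. The other relations between the phases and the $a_j$ hold up to polynomials in $\eta$ containing only terms of degree at least six.

We say that a term

$$c(x)\,t^i\eta^\alpha e^{-\Psi(x,\eta)/t}\qquad(i\in\mathbb Z), \tag{8}$$

with $c$ smooth and $\Psi$ smooth in $x$ and polynomial in $\eta$, has *order* $i+|\alpha|$. An $x$-derivative lowers the order by at most one, and a $t$-derivative by at most two. The Taylor errors are multiplied by powers of $t$ no lower than $t^{-3}$. Hence $(\partial_t-\Delta)w$ and $\partial_n(K_0+w)$ are finite sums of terms of order at least three.

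*Step 2. The remainder.* Let $\chi$ be smooth, compactly supported in $O$, and equal to $1$ near $S$. In $O$ we have $\Phi(\cdot,0)\ge r_0$, with equality only on $S$. Hence there is $r_1>r_0$ such that
$$\Phi(\cdot,0)\ge r_1\ \text{ on }\operatorname{supp}\nabla\chi,\qquad\Phi_0(\cdot,0)\ge r_1\ \text{ on }\Gamma\cap\operatorname{supp}(1-\chi).$$

Let $\Pi$ be the nearest point projection onto $\Gamma$. Let $\zeta\in C^\infty(\overline\Omega)$ be supported in a tubular neighbourhood of $\Gamma$, and equal to $\operatorname{dist}(\cdot,\Gamma)$ near $\Gamma$. For a function $b$ on $\Gamma$, the lifting $\mathcal Eb=-\zeta\,(b\circ\Pi)$ has trace zero and normal derivative $b$. Set
$$b=\partial_n(K_0+\chi w),\qquad Z=(\partial_t-\Delta)(\chi w-\mathcal Eb).$$

For small real $\eta$, the function $K(\eta,\cdot,t)-K_0-\chi w+\mathcal Eb$ solves the heat equation with source $-Z$, zero Neumann data and zero initial value. Duhamel's formula gives, on $\Gamma$,

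$$K(\eta,\cdot,t)=K_0+\chi w-t\int_0^1e^{-(1-\theta)tL}Z(\cdot,\theta t,\eta)\,d\theta. \tag{9}$$

Write $Z=Z_1+Z_2$, where
$$Z_1=\chi(\partial_t-\Delta)w-(\partial_t-\Delta)\mathcal E\big(\chi\,\partial_n(K_0+w)\big).$$
Both $Z_1$ and $Z_2$ are finite sums of terms (8), with $\Psi=\Phi$ or $\Psi=\Phi_0(\Pi x,\eta)$. The terms of $Z_1$ have order at least $1$, with $\Psi(\cdot,0)\ge r_0$ on $\operatorname{supp}c$. The terms of $Z_2$ contain $1-\chi$ or a derivative of $\chi$. They have order at least $-4$, with $\Psi(\cdot,0)\ge r_1$ on $\operatorname{supp}c$.

*Step 3. Complex times.* Extend $\xi$ holomorphically to a neighbourhood of $\{|t|\le2/\kappa\}$, with $\kappa$ large. Take $t=1/k$ with $\operatorname{Re}k>\kappa$, and $\eta=\xi(t)$. Since $\eta=O(|t|)$, every term above satisfies
$$X:=\operatorname{Re}\big(\Psi(x,\eta)/t\big)\ge\Psi(x,0)\operatorname{Re}k-C\ge1$$
once $\kappa$ is large enough. For $X\ge1$, $q\ge0$ and $0<\theta\le1$, we have $\theta^{-q}e^{-X/\theta}\le C_qe^{-X}$. Hence, uniformly in $\theta$,
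$$\|Z_1(\cdot,\theta t,\xi(t))\|_{H^1(\Omega)}\le C,\qquad\|Z_2(\cdot,\theta t,\xi(t))\|_{H^1(\Omega)}\le C|k|^5e^{-r_1\operatorname{Re}k}.$$

Multiply (9) by $4\pi t$. For small real $t>0$ and for $s\in\Gamma$ with $\chi(s)=1$, we obtain

$$4\pi t\,K(\xi(t),s,t)=e^{-k|s|^2/4}g(s,t)+R_1(s,k)+R_2(s,k), \tag{10}$$

where $R_j$ is the contribution of $Z_j$, and
$$g(s,t)=\exp\Big(\frac{2s\cdot\xi(t)-\xi(t)\cdot\xi(t)}{4t}\Big)\Big(1+\sum_{j=0}^4t^ja_j(s,\xi(t))\Big).$$
By Section 3.1 and the trace theorem, the $R_j$ are holomorphic on $\operatorname{Re}k>\kappa$ with values in $L^2(\Gamma)$, and

$$\|R_1(\cdot,k)\|_{2,\Gamma}\le C|k|^{-2},\qquad\|R_2(\cdot,k)\|_{2,\Gamma}\le C|k|^3e^{-r_1\operatorname{Re}k}. \tag{11}$$

*Step 4. Inversion of the Laplace transform.* The function $g(s,t)=\sum_{n\ge0}g_n(s)t^n$ is holomorphic and uniformly bounded for $|t|\le2/\kappa$. Its leading coefficient is $g_0(s)=2e^{s\cdot\xi'(0)/2}>0$. Therefore
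$$g(s,1/k)=g_0(s)+\int_0^\infty e^{-kr}b_0(s,r)\,dr,\qquad b_0(s,r)=\sum_{n\ge1}g_n(s)\frac{r^{n-1}}{(n-1)!},$$
with $|b_0|\le Ce^{\kappa r/2}$.

By (11), the inversion integral for $R_1$ converges absolutely. Thus $R_1(\cdot,k)=\int_0^\infty e^{-kr}b_1(\cdot,r)\,dr$, with $b_1$ continuous in $r$ with values in $L^2(\Gamma)$. By (11) and the Paley–Wiener–Schwartz theorem, $\int_\Gamma hR_2\,ds$ is the Laplace transform of a distribution supported in $[r_1,\infty[$.

*Step 5. Choice of the arc.* The tangential derivative of $|s|$ cannot vanish on a whole neighbourhood of $S$ in $\Gamma$. Otherwise $S$ would be open and closed in $\Gamma$, so it would contain a closed curve and would be the full circle of radius $R$. Since $\Omega$ is connected, it would then be the disc bounded by this circle.

We can therefore choose a closed arc on which $\chi=1$ and on which $r'=|s|^2/4$ is a smooth coordinate, ranging over an interval $I_1\subset]0,r_1[$. For $h$ supported in this arc, set $\tilde h=g_0h\,|ds/dr'|$ on $I_1$, and $\tilde h=0$ elsewhere. Define
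$$\Theta(r,r')=\frac{\chi_{\{r>r'\}}\,b_0(s(r'),r-r')+b_1(s(r'),r)}{g_0(s(r'))}.$$
This kernel does not depend on $h$, and it belongs to $L^2(I_1\times I_1)$.

If (7) holds, then (10) gives
$$\int_0^\infty e^{-kr}\Big(\tilde h(r)+\int_{I_1}\Theta(r,r')\tilde h(r')\,dr'\Big)dr=-\int_\Gamma hR_2(\cdot,k)\,ds$$
for large real $k$, and hence on a half-plane. By Step 4 and the injectivity of the Laplace transform,
$$\tilde h(r)+\int_{I_1}\Theta(r,r')\tilde h(r')\,dr'=0\qquad\text{for a.e. }r\in I_1 .$$

Choose an open interval $I_0\subset I_1$ with $\|\Theta\|_{L^2(I_0\times I_0)}<1$, and let $\Gamma_0$ be the corresponding arc. If $h\in L^\infty(\Gamma_0)$, the last equation restricted to $I_0$ forces $\tilde h=0$. □

**Proof of Theorem 2.1(ii).** Take $I,F,x,\xi$ from Lemma 5.2 and $F'$ from Lemma 5.1. For an open arc $\Gamma_0$, let $\mathcal N(\Gamma_0)$ be the set of $\tau\in I$ for which some nonzero $f\in L^\infty(\Gamma_0)$ satisfies
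$$\int_\Gamma K(\xi(t),s,t-\tau)f(s)\,ds=0\qquad\text{for all }t\in I,\ t>\tau .$$

This set is Borel. Indeed, fix $\varphi\in L^1(\Gamma_0)$ and add the conditions $\|f\|_\infty\le1$ and $\int f\varphi\ge1$. The resulting set of $\tau$ is closed in $I$, by weak-star compactness. The set $\mathcal N(\Gamma_0)$ is the union of these closed sets over a countable dense family of $\varphi$.

Since $\Omega$ is not a disc, Lemma 5.3 applies to $\xi(\tau+\cdot)$ for every $\tau\in I$. Its conclusion passes to subarcs. Thus each $\tau$ lies outside $\mathcal N(\Gamma_0)$ for some $\Gamma_0$ in a fixed countable base of arcs. For one such arc, the set $F_0=F'\setminus\mathcal N(\Gamma_0)$ has positive measure.

Let $h\in L^\infty(\Gamma_0\times F_0)$ satisfy $y_h=0$ on $\overline D$. Then (6) holds, so $h(\cdot,\tau)=0$ for almost every $\tau\in F_0$. Hence $\Gamma_0\times F_0$ is a set of uniqueness, and $\overline D$ is not exact by Lemma 4.1. The final equivalence follows from part (i). □

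## 6 Proof of Theorem 2.2.

We first record an identity that holds for every $\overline D$. Interchanging infimum and integral [18, Theorem 14.60] gives

$$\Lambda(\bar v,\mu)=J(\bar v)-\inf_{v\in V_{ad}}\big(J(v)+\langle\mu,y_v\rangle\big)+\sup_{z\in\mathcal C}\langle\mu,z\rangle. \tag{12}$$

Consequently,

$$J(\bar v)\le\inf(P_\gamma)+\Lambda(\bar v,\mu)+\gamma\|\mu\|_{\mathcal M(\overline D)}. \tag{13}$$

So the asymptotic qualified principle implies both the optimality of $\bar v$ and the weak stability of $(P)$.

### 6.1 Exact sets.

*Step 1. Convexity and compactness.* Let
$$\mathcal S=\{(y_v|_{\overline D},r)\mid v\in V_{ad},\ r\ge J(v)\}.$$
Let $G^c(s,t,\cdot)$ be the convex envelope of the function equal to $G(s,t,\cdot)$ on $K_V(s,t)$ and to $+\infty$ elsewhere. Because of the superlinear growth in (A2), $G^c$ is a normal convex integrand. Moreover, if $\int G^c(u)<\infty$, there are measurable functions $\theta\in[0,1]$ and $v_1,v_2\in K_V$ such that
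$$u=(1-\theta)v_1+\theta v_2,\qquad G^c(u)=(1-\theta)G(v_1)+\theta G(v_2)$$
(see [6, Chapter IX] and [18, Chapters 3 and 14]).

Partition $\Sigma$ into countably many sets $\Sigma_n$ on which $v_1$ and $v_2$ are bounded. Apply (5) with
$$k=(v_2-v_1)\chi_{\Sigma_n},\qquad\varphi=\big(G(v_2)-G(v_1),\ |v_2|^\sigma-|v_1|^\sigma\big)\chi_{\Sigma_n},$$
and call the resulting set $B_n$. Put $v=v_2$ on $B_n\cap\Sigma_n$, and $v=v_1$ on $\Sigma_n\setminus B_n$. By (A2),
$$\int_\Sigma|v|^\sigma=\int_\Sigma\big((1-\theta)|v_1|^\sigma+\theta|v_2|^\sigma\big)<\infty .$$
Thus $v\in V_{ad}$. Summing over $n$ gives $J(v)=\int G^c(u)$ and $y_v=y_u$ on $\overline D$. Therefore
$$\mathcal S=\Big\{(y_u|_{\overline D},r)\ \Big|\ u\in L^\sigma(\Sigma),\ r\ge\int_\Sigma G^c(u)\Big\}.$$

The functional $\int G^c$ is convex, coercive and weakly lower semicontinuous, and $u\mapsto y_u$ is compact. Hence $\mathcal S$ is convex, and each set $\mathcal S\cap\{r\le c\}$ is compact. In particular, $(P)$ has a solution.

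*Step 2. Separation.* Let $\bar v$ be a solution and let $\varepsilon>0$. By Step 1, the convex sets $\mathcal S$ and $\mathcal C\times]-\infty,J(\bar v)-\varepsilon]$ are at positive distance. So there are $\mu\in\mathcal M(\overline D)$ and $\nu\ge0$ with
$$\inf_{v\in V_{ad}}\big(\nu J(v)+\langle\mu,y_v\rangle\big)>\sup_{z\in\mathcal C}\langle\mu,z\rangle+\nu(J(\bar v)-\varepsilon).$$
Testing with $\bar v$ shows that $\nu>0$, so we may take $\nu=1$. Then (12) gives $\Lambda(\bar v,\mu)<\varepsilon$. Together with (13), this proves (i). □

### 6.2 Sets that are not exact.

By Lemma 4.1, there is a set of uniqueness $E$.

*The first problem.* Shrink $E$ to a compact subset of $\{t>t_0\}$, for some $t_0>0$. The set $D_0=\overline D\cap\{t\ge t_0\}$ is nonempty, since $E$ is a set of uniqueness. Let $\mu$ be a probability measure with support $D_0$. Put
$$u^*=\chi_{\Sigma\setminus E},\qquad c=\operatorname{dist}(\cdot,E),\qquad\psi=y_{u^*}+(t_0-t)^+,$$
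and define the problem by
$$K_V\equiv\{-1,1\},\qquad G=|v|^\sigma-(p_\mu+c)v,\qquad\mathcal C=\{z\le\psi\}.$$
Assumption (A2) follows from Young's inequality. With $J_*=|\Sigma|-\langle\mu,\psi\rangle-\int_\Sigma c$, every $v\in V_{ad}$ satisfies

$$J(v)-J_*=\langle\mu,\psi-y_v\rangle+\int_\Sigma c\,(1-v). \tag{14}$$

Hence $\inf(P_\gamma)\ge J_*-\gamma$.

For $0<\delta<1$, the function $u_\delta=(1-\delta)u^*-\delta$ takes values in $[-1,1]$. Since $K>0$, we have $y_{u_\delta}<\psi$ on $\overline D$. The function $u_\delta$ is a weak limit of controls in $V_{ad}$. By compactness, these controls are eventually feasible. Letting $\delta\to0$ in (14) shows that $\inf(P)=J_*$. Thus $(P)$ is strongly stable.

If $v$ were a solution, both terms in (14) would vanish. Then $h=v-u^*$ would belong to $L^\infty(E)$, and $y_h$ would vanish on $D_0$. It also vanishes for $t\le t_0$, hence on all of $\overline D$. This would give $h=0$, whereas $|h|=1$ on $E$.

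*The second problem.* Let $(x_1,t_1)\in\overline D$ with $t_1=\min\pi(\overline D)$. By Lemma 4.2, the set $E\cap\{t<t_1\}$ is null, so we may suppose that $E\subset\{t>t_1\}$.

Take $K_V=\{0,1\}$ on $E$, $K_V=\{0\}$ elsewhere, and $G=|v|^\sigma$. Set
$$Y=\{\theta\,y_{\chi_E}|_{\overline D}\mid\tfrac12\le\theta\le1\},\qquad\mathcal C=\{z\mid\operatorname{dist}(z,Y)\le2z(x_1,t_1)\}.$$
The set $\mathcal C$ is closed and convex. It contains $Y$, and $y_{\chi_E}+1$ is an interior point.

Every admissible state vanishes at $(x_1,t_1)$. A feasible control therefore satisfies $y_v|_{\overline D}\in Y$. Since $E$ is a set of uniqueness, $v=\theta\chi_E$ with $\theta\ge1/2$. Hence $\bar v=\chi_E$ is the only feasible control, and $J(\bar v)=|E|$.

On the other hand, there are admissible controls converging weakly to $\chi_E/2$. Their costs tend to $|E|/2$, and their states converge to a point of $\mathcal C$. Thus $\inf(P_\gamma)\le|E|/2$ for every $\gamma>0$, and $(P)$ is not weakly stable. By (13), $\Lambda(\bar v,\mu)\ge|E|/2$ for every $\mu$. □

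**Remark 6.1.** By Uhl's theorem [15], the closure of $\mathcal S$ is convex for every $\overline D$. The two examples show that passing to the closure is unavoidable in each case covered by Theorem 2.1(ii) and (iii).
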